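# How To Make the Gradients Small With High Confidence: A Faster Convex SGD and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $L$-smooth convex objective with a minimizer within distance $R$ and stochastic gradients of variance $\mathcal V$, and let $\kappa=LR/\varepsilon$. Allen-Zhu's SGD3 reaches expected gradient norm $\varepsilon$ using $O(\kappa\log\kappa+\mathcal V\varepsilon^{-2}\log^3\kappa)$ stochastic gradients. Repeating it to reach failure probability $\delta$ costs another factor $\log(1/\delta)$.

Assuming only bounded variance, we give a method whose variance term is $O(\mathcal V\varepsilon^{-2}\log\kappa\,\log(\kappa/\delta))$. We prove that this term is optimal for every small $\delta$, up to a factor $O(\log\log(1/\delta))$. In particular, no method with a fixed query budget can pay for confidence additively. For any inverse-polynomial failure probability $\delta=\kappa^{-O(1)}$, our bounds meet at $\Theta(\sqrt\kappa+\mathcal V\varepsilon^{-2}\log^2\kappa)$.

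## 1 Introduction

Allen-Zhu [2, Theorem 3] showed that $\widetilde O(\varepsilon^{-2})$ stochastic gradients suffice to make the gradient of a smooth convex function small in expectation. We ask how large a budget $T$ is needed to guarantee
$$\Pr\big[\|\nabla f(\overline x)\|\le\varepsilon\big]\ge 1-\delta .$$

**Motivation.** Two features of the problem make the dependence on $\delta$ unclear.

- Bounded variance allows heavy tails. A method built on sample averages can then fail far more often than Gaussian intuition suggests.
- A candidate point can be *tested* with $O((1+\mathcal V/\varepsilon^2)\log(1/\delta))$ samples. One might expect confidence to add only this much to the cost of *finding* a point. We show that this is true for the expected number of queries and false for a fixed budget.

### 1.1 Review: Prior Work on Small Gradients

Foster et al. [8] accelerated SGD3, keeping three logarithmic factors in the variance term. They also proved the lower bound $\Omega(\sqrt\kappa+\mathcal V\varepsilon^{-2}\log\kappa)$. With exact gradients, $O(\sqrt\kappa)$ queries suffice; see Lan, Ouyang and Zhang [12].

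Recursive regularization was extended to monotone problems in [5, 1]. Yoon and Loizou [18] obtained $O(\kappa\log\kappa+\mathcal V\varepsilon^{-2}\log^2\kappa)$ in expectation, provided each sampled operator is monotone and Lipschitz and can be queried repeatedly. For monotone equations under bounded variance, Tyurin et al. report a further improvement [16, Table 75] and a high-probability bound $\widetilde O(\kappa+\mathcal V\varepsilon^{-2})$ [16, Table 20]. A squared logarithm at constant confidence thus has precedent. Our subject is the dependence on $\delta$.

For objective values, high-probability guarantees under bounded variance come from truncation [13], clipping [9] and proxBoost [6].

### 1.2 Our Results: The Price of Confidence

Throughout, let
$$\Lambda=\frac{\log(\kappa/\delta)}{\log\kappa}\ \ge 1 .$$
Note that $\Lambda=O(1)$ when $\delta\ge\kappa^{-O(1)}$.

| | optimization term | coefficient of $\mathcal V/\varepsilon^2$ |
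|---|---|---|
| SGD3 [2], repeated | $\kappa\log\kappa\,\log\frac1\delta$ | $\log^3\kappa\,\log\frac1\delta$ |
| Foster et al. [8], repeated | $\sqrt\kappa\log\kappa\,\log\frac1\delta$ | $\log^3\frac{\sqrt{\mathcal V}}\varepsilon\,\log\frac1\delta$ |
| Yoon–Loizou [18], repeated (stronger oracle) | $\kappa\log\kappa\,\log\frac1\delta$ | $\log^2\kappa\,\log\frac1\delta$ |
| **SGDQ (Theorem 1)** | $\sqrt\kappa\,\Lambda$ | $\log\kappa\,\log\frac\kappa\delta$ |
| lower bound [8], in expectation | $\sqrt\kappa$ | $\log\kappa$ |
| **lower bound (Theorem 2)** | $\sqrt\kappa$ | $\log\kappa\,\log\frac\kappa\delta\,/\log(1+\Lambda)$ |

Table 1: Gradient complexity, up to constants. The cost of selecting among repeated runs is omitted.

**New Approach 1: Sharing one confidence budget across stages.** Our method, SGDQ, takes $O(\log\kappa)$ inexact proximal steps. A union bound would charge each step a squared error proportional to $\log(1/\delta)$. We instead put a quota on the number of outliers of each size. This makes the error of a step sub-Gaussian at all relevant confidence levels simultaneously, so the *sum* of squared errors pays $\log(1/\delta)$ once.

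**Theorem 1** (informal). *SGDQ finds a point with gradient norm at most $\varepsilon$, with probability $1-\delta$, in*
$$T=O\Big(\Lambda\Big(\sqrt\kappa+\frac{\mathcal V\log^2\kappa}{\varepsilon^2}\Big)\Big).$$

Like Theorem 3 of [2], it allows a proximal term and has a strongly convex version.

**New Approach 2: A hard instance with shortcuts.** The usual stochastic lower bounds [3] hide a chain of coordinates and reveal the next one with small probability. Stalling such a chain yields only an additive $\log(1/\delta)$. We arrange the coordinates in a forest, where learning a node lets the algorithm skip its subtree. These shortcuts carry little of the gradient's norm, so the oracle can withhold them for a long time with non-negligible probability.

**Theorem 2** (informal). *Every randomized method with the same guarantee needs*
$$T=\Omega\Big(\sqrt\kappa+\frac{\Lambda}{\log(1+\Lambda)}\cdot\frac{\mathcal V\log^2\kappa}{\varepsilon^2}\Big).$$

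For example, take $\log(1/\delta)=\log^2\kappa$. The optimal coefficient of $\mathcal V/\varepsilon^2$ then lies between $\log^3\kappa/\log\log\kappa$ and $\log^3\kappa$. If only the expected number of queries is counted, it is $O(\log^2\kappa)$ (Appendix B).

*Remark* 1.1. The bounds match when $\Lambda=O(1)$. For larger $\Lambda$ we leave open a factor $\log(1+\Lambda)$ in the variance term and a factor $\Lambda$ in the optimization term.

### 1.3 Roadmap

Sections 2 and 3 fix the tools and the model. Section 4 reviews the inner solver, and Section 5 proves two auxiliary lemmas. Sections 6 and 7 prove Theorems 1 and 2. Appendix A supplies two classical lower bounds, and Appendix B treats random stopping.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $\log$ is the natural logarithm. Write $\operatorname{prox}_\phi(x)=\arg\min_y\{\phi(y)+\frac12\|y-x\|^2\}$. Let $F=\psi+f$, where $\psi$ is proper, closed and convex, and $f$ is convex with an $L$-Lipschitz gradient. The **gradient mapping** is
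$$\mathcal G(x)=L\big(x-\operatorname{prox}_{\psi/L}(x-\nabla f(x)/L)\big).$$
It equals $\nabla f(x)$ when $\psi\equiv0$.

**Fact 2.1.**

*(a) $\mathcal G$ is $2L$-Lipschitz.*

*(b) If $v\in\partial F(y)$, then $\|\mathcal G(y)\|\le\|v\|$.*

*(c) If $f$ is $\sigma$-strongly convex and $x^*$ minimizes $F$, then $\|x-x^*\|\le2\|\mathcal G(x)\|/\sigma$ on $\operatorname{dom}\psi$.*

Parts (a) and (b) hold because $\operatorname{prox}_{\psi/L}$ and $x\mapsto x-\nabla f(x)/L$ are nonexpansive, and $y=\operatorname{prox}_{\psi/L}(y+(v-\nabla f(y))/L)$. Part (c) follows from [2, Lemma 2.3] with $y=x^*$.

The **median** of $m$ vectors is the one among them that is the center of the smallest ball containing more than $m/2$ of them.

**Fact 2.2** ([14]). *If $m$ independent vectors each lie within $r$ of $\mu$ with probability at least $1-p$, then their median lies within $3r$ of $\mu$ with probability at least $1-(4p)^{m/2}$.*

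Indeed, with that probability a majority lie within $r$ of $\mu$. The smallest ball then has radius at most $2r$ and contains a member of this majority.

**Fact 2.3** (Pinelis [15, Theorem 3.4]). *Let $(Y_i)$ be a martingale in a Euclidean space with $Y_0=0$. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $b^2$. Then*
$$\Pr\big[\max_i\|Y_i\|\ge r\big]\le2\exp\Big(-\frac{r^2}{2(b^2+ar/3)}\Big).$$
*In particular, if $a=2\theta/k$ and $b^2=\theta^2/k$, then $\max_i\|Y_i\|\le3\theta$ with probability at least $1-2e^{-k}$.*

## 3 Problem Formalization

We consider
$$\min_{x\in\mathbb R^d}\ \{F(x)=\psi(x)+f(x)\},\tag{3.1}$$
with $\psi$ and $f$ as in Section 2, under the following assumptions.

1. We are given $x_0\in\operatorname{dom}\psi$, and some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$.
2. A query at $x\in\operatorname{dom}\psi$ returns a vector $X$, drawn with fresh randomness, such that $\mathbb EX=\nabla f(x)$ and $\mathbb E\|X-\nabla f(x)\|^2\le\mathcal V$.
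3. The function $\psi$ and the positive numbers $L,R,\mathcal V$ are known, and $\kappa=LR/\varepsilon\ge2$.

This is the standard bounded-variance oracle. It includes the random component gradient $\nabla f_i(x)$ of [2], but it does not require $X$ to be the gradient of a sampled function. The *gradient complexity* $T$ is the worst-case number of queries.

## 4 Review: Accelerated Dual Averaging With Inexact Gradients

Fix $\widehat x\in\operatorname{dom}\psi$ and $\lambda\ge1/L$. We approximate $y=\operatorname{prox}_{\lambda F}(\widehat x)$ by accelerated dual averaging (see [17]). Put
$$\varphi(z)=\psi(z)+\frac{\|z-\widehat x\|^2}{2\lambda},\qquad A_t=\frac{t(t+1)}2,\qquad \Psi_0(z)=2L\|z-\widehat x\|^2,\qquad z_0=\overline z_0=\widehat x .$$
Iteration $t\ge1$ uses an estimate $g_t$ of $\nabla f(w_t)$:
$$\begin{aligned}
w_t&=(A_{t-1}\overline z_{t-1}+tz_{t-1})/A_t,\\
\Psi_t(z)&=\Psi_{t-1}(z)+t\big[f(w_t)+\langle g_t,z-w_t\rangle+\varphi(z)\big],\\
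z_t&=\arg\min_z\Psi_t(z),\qquad \overline z_t=(A_{t-1}\overline z_{t-1}+tz_t)/A_t .
\end{aligned}\tag{4.1}$$
Computing $z_t$ takes one proximal step for $\psi$ and no function values. The following estimate is standard; we prove it in the form we need.

**Lemma 4.1.** *Let $v=(\widehat x-y)/\lambda$, $\xi_t=g_t-\nabla f(w_t)$ and $u_t=(t+1)(z_t-y)/\lambda$. For every $t\ge0$,*
$$\|u_t\|^2\le16L\lambda\|v\|^2-8\sum_{i\le t}\langle\xi_i,u_{i-1}\rangle+32\sum_{i\le t}\|\xi_i\|^2 .$$

*Proof.* Let $H=f+\varphi$, which is minimized at $y$. The function $\Psi_t$ is strongly convex with modulus $\sigma_t=4L+A_t/\lambda\ge(t+1)^2/(4\lambda)$. Smoothness of $f$ and convexity of $f$ and $\varphi$ give
$$A_tH(\overline z_t)\le A_{t-1}H(\overline z_{t-1})+t\big[f(w_t)+\langle\nabla f(w_t),z_t-w_t\rangle+\varphi(z_t)\big]+L\|z_t-z_{t-1}\|^2 .$$
Also, $\Psi_{t-1}(z_t)\ge\Psi_{t-1}(z_{t-1})+\frac{\sigma_{t-1}}2\|z_t-z_{t-1}\|^2$ and $L\le\sigma_{t-1}/4$. By induction,
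$$A_tH(\overline z_t)\le\Psi_t(z_t)-\sum_{i\le t}\Big[i\langle\xi_i,z_i-w_i\rangle+\frac{\sigma_{i-1}}4\|z_i-z_{i-1}\|^2\Big].$$
On the other hand,
$$\Psi_t(z_t)+\frac{\sigma_t}2\|z_t-y\|^2\le\Psi_t(y)\le A_tH(y)+2L\lambda^2\|v\|^2+\sum_{i\le t}i\langle\xi_i,y-w_i\rangle .$$
Combining these with $H(\overline z_t)\ge H(y)$ yields
$$\frac\lambda8\|u_t\|^2\le2L\lambda^2\|v\|^2+\sum_{i\le t}\Big[i\langle\xi_i,y-z_i\rangle-\frac{\sigma_{i-1}}4\|z_i-z_{i-1}\|^2\Big].$$
Split $y-z_i$ at $z_{i-1}$ and apply Young's inequality. The $i$-th summand is then at most $-\lambda\langle\xi_i,u_{i-1}\rangle+i^2\|\xi_i\|^2/\sigma_{i-1}$, and $i^2/\sigma_{i-1}\le4\lambda$. ∎

## 5 Two Auxiliary Lemmas

### 5.1 Proximal Errors Add in Squares

Exact proximal steps have nonincreasing residuals [10]. The same argument handles errors.

**Lemma 5.1.** *Let $\lambda_{s+1}=\lambda_s/2$, and let $\widehat x_0,\widehat x_1,\dots$ be arbitrary points. Define*
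$$y_s=\operatorname{prox}_{\lambda_sF}(\widehat x_{s-1}),\qquad v_s=\frac{\widehat x_{s-1}-y_s}{\lambda_s}\in\partial F(y_s),\qquad e_s=\frac{\widehat x_s-y_s}{\lambda_s}.$$
*Then $\|v_{s+1}\|^2\le\|v_s\|^2+4\|e_s\|^2$.*

*Proof.* We have $y_{s+1}-y_s=\lambda_{s+1}(2e_s-v_{s+1})$. With $\Delta=v_{s+1}-v_s$, monotonicity of $\partial F$ gives $\langle\Delta,v_{s+1}\rangle\le2\langle\Delta,e_s\rangle$. Hence
$$\|v_{s+1}\|^2-\|v_s\|^2=2\langle\Delta,v_{s+1}\rangle-\|\Delta\|^2\le4\langle\Delta,e_s\rangle-\|\Delta\|^2\le4\|e_s\|^2 .\qquad∎$$

### 5.2 A Filter With Quotas

Nazin et al. [13] replace an outlying sample by a reference gradient. Devroye et al. [7] construct offline mean estimators that work at many confidence levels simultaneously. We need the latter property in an online procedure.

Let $X_1,\dots,X_N$ be adapted random vectors with conditional means $\mu_i$ and conditional variances at most $\mathcal V$. Each comes with a *center* $c_i$ determined by the past. Let $n$ be a power of two, and put
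$$\mathcal D=\{1,2,4,\dots,n\},\qquad\tau_q=\sqrt{\mathcal VN/q}.$$
Say that $X_i$ has *class* $q\in\mathcal D$ if $2\tau_q<\|X_i-c_i\|\le2\tau_{q/2}$.

The **$(N,n)$-filter** outputs $\widetilde X_i=X_i$ if $\|X_i-c_i\|\le2\tau_n$, or if $X_i$ is among the first $3q$ samples of class $q$ for some $q\in\mathcal D$. Otherwise it outputs $\widetilde X_i=c_i$.

**Lemma 5.2.** *Suppose $\|c_i-\mu_i\|\le\tau_n$ always. For each $k\in\mathcal D$ there are martingale differences $\zeta_i$, of norm at most $2\tau_k$ and conditional variance at most $\mathcal V$, such that with probability at least $1-2e^{-k}$,*
$$\sum_{i=1}^N\|\widetilde X_i-\mu_i-\zeta_i\|\le40k\tau_k .$$

Note that the filter itself does not depend on $k$.

*Proof.* Write $\mathbb E_i$ for expectation given the past. Let
$$Y_i=(X_i-\mu_i)\,\mathbb I[\|X_i-\mu_i\|\le\tau_k],\qquad \zeta_i=Y_i-\mathbb E_iY_i .$$
The bounds on $\zeta_i$ are immediate. Moreover, $\sum_i\|\mathbb E_iY_i\|\le N\mathcal V/\tau_k=k\tau_k$.

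Let $Z_q$ count the indices with $\|X_i-\mu_i\|>\tau_q$. By Chebyshev's inequality, each index is counted with conditional probability at most $q/N$. Thus $\mathbb Ee^{Z_q}\le e^{(e-1)q}$ and $\Pr[Z_q>3q]\le e^{-q}$. So, with probability at least $1-2e^{-k}$, we have $Z_q\le3q$ for all $q\in\mathcal D$ with $q\ge k$. Assume this event.

Every sample of class $q$ is counted by $Z_q$, so no sample of class $q\ge k$ is replaced. A sample with $\|X_i-\mu_i\|\le\tau_k$ has $\|X_i-c_i\|\le2\tau_k$. It is therefore kept, and $\widetilde X_i-\mu_i=Y_i$.

At most $3k$ samples remain. For each of them, $Y_i=0$ and $\|\widetilde X_i-\mu_i\|\le\tau_k+\|\widetilde X_i-c_i\|$. The last norm exceeds $2\tau_k$ only for kept samples of class $q\le k$. Hence
$$\sum_i\|\widetilde X_i-\mu_i-Y_i\|\le9k\tau_k+\sum_{q\in\mathcal D,\ q\le k}3q\cdot2\tau_{q/2}\le\Big(9+\frac{6\sqrt2}{1-2^{-1/2}}\Big)k\tau_k\le39k\tau_k .$$
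Adding the bound on $\sum_i\|\mathbb E_iY_i\|$ finishes the proof. ∎

## 6 Approach 1: SGD With Quotas

The outer loop halves a proximal parameter, as in proxBoost [6]. Iteration counts decrease geometrically, in the spirit of [12]. Let $C_0=688^2$ and
$$S=\lceil\log_2\kappa\rceil+3,\qquad\lambda_s=2^{S-s}/L,\qquad J_s=\lceil40\cdot2^{S/2-s/4}\rceil,\qquad J=\sum_{s=1}^SJ_s .$$
Let $n$ be the least power of two with $n\ge12S+4\log(2/\delta)$, and set
$$N=n\Big(\frac{32C_0\mathcal V}{\varepsilon^2}+36\kappa^{1/4}\Big),\qquad B_s=\lceil N/J_s\rceil,\qquad m=\Big\lceil\frac{8\log(2J/\delta)}{\log\kappa}\Big\rceil .$$

**Algorithm 1** $\mathtt{SGDQ}(F,x_0,R,\varepsilon,\delta)$

1. Set $\widehat x_0=x_0$.
2. For $s=1,\dots,S$:
   - Start a new $(B_sJ_s,n)$-filter.
   - Run $J_s$ iterations of (4.1) with $\widehat x=\widehat x_{s-1}$ and $\lambda=\lambda_s$. In iteration $t$, use the median of $m$ samples at $w_t$ as the center. Pass $B_s$ further samples at $w_t$ through the filter, and let $g_t$ be the average of the outputs.
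   - Set $\widehat x_s=z_{J_s}$.
3. Return $\overline x=\widehat x_S$.

> **Theorem 1** (SGDQ). *Consider Problem (3.1) and let $\delta\in(0,1/2]$.*
>
> *(a) SGDQ outputs $\overline x$ with $\Pr[\|\mathcal G(\overline x)\|\le\varepsilon]\ge1-\delta$, in gradient complexity*
> $$T=O\Big(\sqrt\kappa\,\frac{\log(\kappa/\delta)}{\log\kappa}+\frac{\mathcal V}{\varepsilon^2}\log\kappa\,\log\frac\kappa\delta\Big).$$
>
> *(b) Suppose $f$ is $\sigma$-strongly convex for a known $\sigma>0$. Let $\kappa_\sigma=4L/\sigma$ and $I=\max\{1,\lceil\log_2(\sigma R/\varepsilon)\rceil\}$. Restarted SGDQ gives the same guarantee in*
> $$T=O\Big(I\sqrt{\kappa_\sigma}\,\frac{\log(I\kappa_\sigma/\delta)}{\log\kappa_\sigma}+\frac{\mathcal V}{\varepsilon^2}\log\kappa_\sigma\,\log\frac{\kappa_\sigma}\delta\Big).$$

### 6.1 Proof of Theorem 1

We analyze an *ideal run*, in which any center farther than $\tau_n$ from the true gradient is replaced by the true gradient. Here $\tau_n$ is the threshold of the current filter.

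A sample lies within $\tau_n/3$ of its mean with probability at least $1-9n/N$. By Fact 2.2, the ideal and actual runs differ with probability at most
$$J(36n/N)^{m/2}\le J\kappa^{-m/8}\le\delta/2.\tag{6.1}$$
Define $y_s,v_s,e_s$ for the ideal run as in Lemma 5.1.

**Claim 6.1.** *Condition on everything before stage $s$. For each $k\in\mathcal D$, with probability at least $1-6e^{-k}$,*
$$\|e_s\|^2\le\frac{2^{-s/2}}{25}\|v_s\|^2+\frac{C_0\mathcal Vk}N.\tag{6.2}$$

*Proof.* Define
$$\theta=\frac{k\tau_k}{B_s}=\sqrt{\frac{\mathcal VJ_sk}{B_s}},\qquad D^2=64L\lambda_s\|v_s\|^2+(688\,\theta)^2 .$$
Both are fixed by the conditioning. Write $\xi_t=\xi_t'+\xi_t''$, where $\xi'_t$ is the average over batch $t$ of the vectors $\zeta_i$ from Lemma 5.2. Let $\overline u_t=u_t/D$ if $\|u_t\|\le D$, and $\overline u_t=0$ otherwise. Each of the following fails with probability at most $2e^{-k}$:
$$\text{①}\ \sum_t\|\xi''_t\|\le40\theta,\qquad\text{②}\ \Big(\sum_t\|\xi'_t\|^2\Big)^{1/2}\le3\theta,\qquad\text{③}\ \max_t\Big|\sum_{i\le t}\langle\xi'_i,\overline u_{i-1}\rangle\Big|\le3\theta .$$

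Bound ① is Lemma 5.2. For the others, the vectors $\zeta_i/B_s$ have norm at most $2\theta/k$ and total conditional variance at most $\theta^2/k$. For ②, place the vectors of batch $t$ in the $t$-th block of $(\mathbb R^d)^{J_s}$ and apply Fact 2.3. For ③, apply Fact 2.3 to their inner products with $\overline u_{t-1}$, which is determined before batch $t$.

Assume all three bounds. We show $\|u_t\|\le D$ by induction. If this holds before time $t$, then Lemma 4.1 gives
$$\|u_t\|^2\le16L\lambda_s\|v_s\|^2+8\cdot43\,\theta D+32(43\,\theta)^2\le\frac{D^2}4+\frac{D^2}2+\frac{D^2}8\le D^2 .$$
Thus $\|e_s\|^2\le D^2/J_s^2$. Substituting $\lambda_s$ and $J_s$, and using $B_sJ_s\ge N$, gives (6.2). ∎

*Proof of Theorem 1(a).* Let $k_s$ be the least $k\in\mathcal D$ satisfying (6.2), or $2n$ if there is none. By Claim 6.1, $k_s$ equals any given power of two $q$ with conditional probability at most $6e^{-q/2}$. (For $q=1$ this is trivial.) Therefore
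$$\mathbb E[e^{k_s/4}\mid\text{earlier stages}]\le6\sum_{q=1,2,4,\dots}e^{-q/4}\le e^3,$$
and so
$$\Pr\Big[\sum_sk_s>n\Big]\le e^{3S-n/4}\le\delta/2 .$$

Assume $\sum_sk_s\le n$, so that every $k_s$ lies in $\mathcal D$. Put $\Gamma=\|v_1\|^2+4\sum_{s=1}^S\|e_s\|^2$. Lemma 5.1 gives $\|v_s\|^2+4\|e_s\|^2\le\Gamma$ for all $s$. Firm nonexpansiveness of the proximal map gives $\|v_1\|\le R/\lambda_1\le\varepsilon/4$. Summing (6.2) with $k=k_s$,
$$\Gamma\le\frac{\varepsilon^2}{16}+\frac{4\Gamma}{25}\sum_{s\ge1}2^{-s/2}+\frac{4C_0\mathcal Vn}N\le\frac{\varepsilon^2}{16}+\frac\Gamma2+\frac{\varepsilon^2}8 .$$
Hence $\Gamma\le\varepsilon^2/2$. Since $\lambda_S=1/L$, Fact 2.1 yields
$$\|\mathcal G(\widehat x_S)\|\le\|v_S\|+2\|e_S\|\le\sqrt{2\Gamma}\le\varepsilon .$$
Together with (6.1), the failure probability is at most $\delta$.

The number of queries is at most $(m+1)J+SN$. Here $J=O(\sqrt\kappa)$, $m=O(\Lambda)$, and
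$$SN=O\big(\Lambda\log^2\kappa\cdot(\mathcal V/\varepsilon^2+\kappa^{1/4})\big).$$
The bound follows from $\kappa^{1/4}\log^2\kappa=O(\sqrt\kappa)$. ∎

*Proof of Theorem 1(b).* For $i=1,\dots,I$, run SGDQ from the previous output with
$$\varepsilon_i=2^{I-i}\varepsilon,\qquad R_i=4\varepsilon_i/\sigma,\qquad\delta_i=\frac{\delta}{2(I-i+1)^2}.$$
We have $R_1\ge R$. If run $i$ succeeds, Fact 2.1(c) shows that $R_{i+1}$ is a valid distance bound. Every run has $LR_i/\varepsilon_i=\kappa_\sigma$, and $\sum_i\delta_i\le\delta$. Now sum the costs from part (a), using that $\varepsilon_i^{-2}$ is geometric. ∎

*Remark* 6.2. Theorem 1 also gives a guarantee in expectation, the form used in [2]. On the good event, $\|\overline x-x_0\|\le\sum_s\lambda_s\|e_s-v_s\|\le16R$. Return $x_0$ whenever this distance bound fails. Then $\|\mathcal G(\overline x)\|\le34\kappa\varepsilon$ always. Taking $\delta=\kappa^{-2}$ gives $\mathbb E\|\mathcal G(\overline x)\|^2=O(\varepsilon^2)$ in $O(\sqrt\kappa+\mathcal V\varepsilon^{-2}\log^2\kappa)$ queries.

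## 7 Approach 2: A Lower Bound From Hidden Shortcuts

> **Theorem 2.** *Let $\kappa\ge2$, $\delta\in(0,1/16]$ and $\mathcal V\ge4\cdot10^4\varepsilon^2$. Suppose a randomized algorithm makes at most $T$ queries. Suppose it achieves $\Pr[\|\nabla f(\overline x)\|\le\varepsilon]\ge1-\delta$ on every instance of Problem (3.1) with $\psi\equiv0$, in every dimension. Then, for an absolute constant $c>0$,*
> $$T\ge c\Big(\sqrt\kappa+\frac{\mathcal V}{\varepsilon^2}\cdot\frac{\log\kappa\,\log(\kappa/\delta)}{\log(1+\Lambda)}\Big).$$
> *The second term is necessary even when $f$ is $\sigma$-strongly convex with $\sigma=2\varepsilon/R$.*

We borrow two devices: hiding coordinates along random directions [4], and revealing them by biased coins [3]. The forest function and its oracle are the new ingredients.

### 7.1 A Convex Function on a Forest

Fix a power of two $K=2^{k_0}\ge2048$ and an integer $0\le W\le K$. Put $\rho=1/300$ and $\nu=2^{-50K}$.

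Take $K$ complete binary trees of height $2k_0+W$, where leaves have height $1$. Number their $M=K(K^22^W-1)$ nodes in preorder, one tree after another. Note that $M\nu\le1$. The subtree of a node $v$ of height $i$ is the interval $[v,\operatorname{next}(v))$, where $\operatorname{next}(v)=v+2^i-1$.

Let $\chi(a)=\max\{0,\frac12-a\}^3$. For $g\in[0,1]^M$, define $\Phi_{M+1}=0$ and
$$\Phi_v(g)=(1-g_v)^2+\rho\,\Phi_{v+1}(g)+\rho\,\chi(g_v)\,\Phi_{\operatorname{next}(v)}(g).\tag{7.1}$$
By backward induction, $0\le\Phi_v\le2$.

**Lemma 7.1.** *$\Phi_1$ is convex on $[0,1]^M$.*

*Proof.* Let dots denote derivatives in a direction $b$. We prove $\dot\Phi_v^2\le27\ddot\Phi_v$ by backward induction. Write $w=\operatorname{next}(v)$ and $\chi=\chi(g_v)$. On $[0,1]$ we have $\chi\le\frac18$, $|\chi'|\le\frac34$, $(\chi')^2\le5\chi$ and $\chi''\ge0$. The induction hypothesis gives
$$|2\chi'b_v\dot\Phi_w|\le2|b_v|\sqrt{135\chi\ddot\Phi_w}\le\tfrac12\chi\ddot\Phi_w+270b_v^2 .$$
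Differentiating (7.1) twice therefore yields
$$\ddot\Phi_v\ge b_v^2+\rho\ddot\Phi_{v+1}+\tfrac\rho2\chi\ddot\Phi_w .$$
Differentiating once yields $|\dot\Phi_v|\le3|b_v|+\rho|\dot\Phi_{v+1}|+\rho\chi|\dot\Phi_w|$. Hence
$$\dot\Phi_v^2\le27b_v^2+81\rho^2\ddot\Phi_{v+1}+81\rho^2\chi^2\ddot\Phi_w\le27\ddot\Phi_v .\qquad∎$$

Define
$$h(z)=\max_{g\in[0,1]^M}\Big\{\langle g,z\rangle-\Phi_1(g)-\frac\nu2\|g\|^2\Big\}.\tag{7.2}$$
As the conjugate of a $\nu$-strongly convex function, $h$ is convex and $1/\nu$-smooth. Its gradient is the maximizer in (7.2). Taking $g=0$ shows $h\ge-2$.

Given $p\in\{1,\dots,M+1\}$, call $v$ **open** if $\operatorname{next}(v)>p$, and **closed** otherwise. The open nodes are the nodes $v\ge p$ and the ancestors of $p$.

**Lemma 7.2.** *Let $\omega\ge\nu$, and suppose $|z_v+\omega|\le\omega/2$ for every open $v$. Then $g=\nabla h(z)$ satisfies:*

*(a) $g_w=0$ for all $w\ge p+7K$;*

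*(b) $\|g\|^2\ge K/16$, provided $p\le M-3K$ and $\omega\le K\nu$.*

*Proof.* Give each node $v$ a *step edge* to $v+1$ of weight $\rho$ and a *skip edge* to $\operatorname{next}(v)$ of weight $\rho\chi(g_v)$. Let $r_w$ be the sum, over paths from $1$ to $w$, of the product of the edge weights. Thus $r_1=1$ and
$$r_w=\rho r_{w-1}+\rho\sum_{v:\ \operatorname{next}(v)=w}\chi(g_v)r_v .\tag{7.3}$$
The edges leaving a node have total weight at most $2\rho$. Also, every edge ending at a proper descendant of a node $a$ starts in the subtree of $a$. Summing (7.3) therefore gives
$$\sum_wr_w\le2,\qquad\sum_{w\in[a,\operatorname{next}(a))}r_w\le2r_a.\tag{7.4}$$

Applying the chain rule to (7.1),
$$-\partial_v\Phi_1=r_v\big[2(1-g_v)+\rho|\chi'(g_v)|\Phi_{\operatorname{next}(v)}\big]\in\big[\,2(1-g_v)r_v,\ 3r_v\,\big].$$
By optimality in (7.2), the quantity $z_v-\partial_v\Phi_1-\nu g_v$ is nonnegative if $g_v>0$, and nonpositive if $g_v<1$. So every open $v$ satisfies
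$$g_v>0\ \Rightarrow\ r_v\ge\omega/6,\qquad\qquad g_v<\tfrac12\ \Rightarrow\ r_v\le2\omega.\tag{7.5}$$

(a) Let $w>p$. The nodes $v$ with $\operatorname{next}(v)=w$ are open, and their subtrees are nested. If any of them has $\chi(g_v)>0$, let $a$ be the highest such node. Then $r_a\le2\omega$ by (7.5), and (7.4) bounds the sum in (7.3) by $\frac18\cdot2r_a\le\omega/2$. In all cases, $r_w\le\rho r_{w-1}+\rho\omega/2$. For $j\ge7K$ this gives
$$r_{p+j}\le2\rho^j+\rho\omega\le\nu/10+\omega/300<\omega/6 .$$
Now apply (7.5).

(b) Define a walk from $v_1=1$. If $g_{v_i}\ge1/4$, the walk *enters* $v_i$ and moves to $v_i+1$. Otherwise it skips to $\operatorname{next}(v_i)$.

Each edge used has weight at least $\rho/64>2^{-15}$. For $i\le3K$ we thus have $r_{v_i}\ge2^{-45K}>2\omega$. By (7.5), the walk skips only closed nodes during this time. Hence $v_i\le p+i-1\le M$, and the walk visits $3K$ distinct nodes.

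A path can reach a node only through its parent. So each visited node is one of the $K$ roots or a child of an entered node. It follows that at least $K$ nodes are entered, and each contributes at least $1/16$ to $\|g\|^2$. ∎

### 7.2 The Objective and Its Oracle

Let $U\in\mathbb R^{d\times M}$ have columns $U_v$. Call $U$ **good** if $\frac12\|b\|\le\|Ub\|\le2\|b\|$ for all $b$. Define
$$\omega(x)=\nu\sqrt{1+\|x\|^2},\qquad z(x)=U^\top x-\omega(x)\mathbf 1,\qquad f_U(x)=h(z(x))+M\omega(x)+\tfrac12\|x\|^2 .$$
The growth of $\omega$ will let us handle queries of any norm. With $g=\nabla h(z(x))$, we have
$$\nabla f_U(x)=Ug+(M-\|g\|_1)\nabla\omega(x)+x=Ug+\beta x,\tag{7.6}$$
where $\beta\in[1,2]$ depends only on $U^\top x$ and $\|x\|$. Define the *progress* of $x$ as
$$p(x)=\max\big(\{1\}\cup\{\operatorname{next}(v):|\langle U_v,x\rangle|>\omega(x)/2\}\big).$$
Lemma 7.2 applies to $z(x)$ with $p=p(x)$ and $\omega=\omega(x)$.

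**Lemma 7.3.** *If $U$ is good, then $f_U$ is $1$-strongly convex and $11/\nu$-smooth, and its minimizer has norm at most $3$. Moreover, $\|\nabla f_U(x)\|>\sqrt K/10$ whenever $p(x)\le M-3K$.*

*Proof.* The function $\omega$ is convex, $\nu$-Lipschitz and $\nu$-smooth. By (7.2), $f_U-\frac12\|\cdot\|^2$ is a maximum of convex functions of the form $\langle Ug,x\rangle+(M-\|g\|_1)\omega(x)+\text{const}$. This proves strong convexity.

The map $z(\cdot)$ is $3$-Lipschitz, so $g$ is $3/\nu$-Lipschitz in $x$. By (7.6), the Lipschitz constant of $\nabla f_U$ is at most $6/\nu+3\sqrt M+M\nu+1\le11/\nu$.

Next, $\langle Ug,x\rangle\ge\langle g,z(x)\rangle\ge h(z(x))\ge-2$. Squaring (7.6) gives
$$\|\nabla f_U(x)\|^2\ge\tfrac14\|g\|^2+\|x\|^2-8 .$$
This bounds the norm of the minimizer.

Finally, let $p(x)\le M-3K$. If $\|x\|^2<K/64$, then $\omega(x)\le K\nu$, and Lemma 7.2(b) gives $\frac14\|g\|^2\ge K/64$. So in every case $\|\nabla f_U(x)\|^2\ge K/64-8>K/100$. ∎

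Fix $0<\gamma\le1/(2K)$. At a query $x$, divide the open nodes with $g_v\ne0$ into the following groups.

| group $i$ | heights | size at most | probability $\pi_i$ |
|---|---|---|---|
| $k_0$ | at most $k_0$ | $8K$ | $\gamma K$ |
| $k_0<i\le2k_0$ | exactly $i$ | $8$ | $\gamma K2^{-i/2}$ |
| top (absent if $W=0$) | above $2k_0$ | $8W$ | $\gamma W$ |

To check the sizes, write $p=p(x)$. By Lemma 7.2(a), each such node is an ancestor of $p$ or lies in $[p,p+7K)$. There is at most one ancestor of each height, and nodes of the same height $i>k_0$ are at least $K$ apart. The same observation gives
$$\operatorname{next}(v)\le p(x)+8\cdot2^i\qquad\text{for every $v$ in a group }i\ne\text{top}.\tag{7.7}$$

The oracle draws independent coins $b_i\sim\operatorname{Bernoulli}(\pi_i)$ and returns
$$X=\beta x+\sum_{v\text{ closed}}g_vU_v+\sum_i\frac{b_i}{\pi_i}\sum_{v\in\text{group }i}g_vU_v.\tag{7.8}$$
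It is unbiased. For good $U$, its variance is at most
$$4\sum_i\frac{|\text{group }i|}{\pi_i}\le\frac{4(8+28+8)}\gamma\le\frac{200}\gamma.\tag{7.9}$$

### 7.3 Proof of Theorem 2

The following form of the random embedding argument says that an algorithm cannot find a column it has not been shown. Say that $x$ **misses** $v$ if $|\langle U_v,x\rangle|\le\nu\|x\|/2$.

**Lemma 7.4.** *Fix $M$, $T$, $\nu>0$ and sets $E_0\subseteq\dots\subseteq E_T\subseteq\{1,\dots,M\}$. Suppose the answer to the $t$-th query $x$ is a linear combination of $x$ and the columns of $U$, with coefficients depending only on $t$, $U^\top x$ and $\|x\|$. Suppose also that whenever $x$ misses every $v\notin E_{t-1}$, the coefficients of all columns outside $E_t$ vanish.*

*Let $U$ have independent $\mathcal N(0,1/d)$ entries, with $d$ sufficiently large in terms of $M,T,\nu$. Then, for every deterministic $T$-query algorithm, with probability at least $1/2$ the matrix $U$ is good and the output misses every $v\notin E_T$.*

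*Proof.* Regard the output as query $T+1$. Consider an auxiliary run in which all columns outside $E_t$ are deleted from the $t$-th answer, and let $x_1,\dots,x_{T+1}$ be its queries. Choose orthonormal vectors $q_1,q_2,\dots$ sequentially so that $x_t\in\operatorname{span}(q_1,\dots,q_t)$.

Fix $t$ and $v\notin E_{t-1}$, and condition on all other columns. For $j\le t$, the vector $q_j$ is a function of $\langle U_v,q_1\rangle,\dots,\langle U_v,q_{j-1}\rangle$. By rotation invariance, the variables $\langle U_v,q_j\rangle$ for $j\le t$ are independent $\mathcal N(0,1/d)$. Apply Markov's inequality to their sum of squares. It shows that $x_t$ fails to miss $v$ with probability at most $4t/(d\nu^2)$.

For large $d$, with probability at least $3/4$, every $x_t$ therefore misses every $v\notin E_{t-1}$. In that case nothing nonzero was deleted, so the auxiliary run is the actual run. Finally, $U^\top U$ tends to the identity in probability as $d\to\infty$, so $U$ is good with probability at least $3/4$. ∎

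*Proof of Theorem 2.* Let $\ell=\log(1/\delta)$ and $Q=\log\kappa\,\log(\kappa/\delta)/\log(1+\Lambda)$. Appendix A gives $T=\Omega(\sqrt\kappa)$ and $T=\Omega(\mathcal V\ell/\varepsilon^2)$, the latter on $\sigma$-strongly convex instances. It remains to show $T=\Omega(\mathcal VQ/\varepsilon^2)$.

**Parameters.** If $\kappa<2^{51\cdot2048}$, then $Q=O(\ell)$ and we are done. Otherwise, let $K$ be the largest power of two with $2^{51K}\le\kappa$. Then $K\ge2048$, $K=\Theta(\log\kappa)$, and
$$Q=\Theta\Big(\frac{K(K+\ell)}{\log(2+\ell/K)}\Big).$$
Let $W=\max\{0,\lceil\log_2(\ell/K)\rceil\}$. If $W>K$, then again $Q=O(\ell)$. So assume $W\le K$.

Set $x_0=0$, $a=10\varepsilon/\sqrt K$ and $\gamma=2\cdot10^4\varepsilon^2/(K\mathcal V)\le1/(2K)$. Use the objective
$$f(x)=\frac{a^2}\sigma f_U(\sigma x/a),$$
with the oracle (7.8) evaluated at $\sigma x/a$ and multiplied by $a$. For good $U$, Lemma 7.3 and (7.9) show that this is a valid instance:

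- $f$ is $\sigma$-strongly convex, with smoothness $11\sigma/\nu=22\cdot2^{50K}L/\kappa\le L$;
- its minimizer has norm at most $3a/\sigma\le R$;
- the oracle's variance is at most $200a^2/\gamma=\mathcal V$.

We work in the unscaled coordinates from now on. By Lemma 7.3, the algorithm fails if $p(\overline x)\le M-3K$.

**Coins.** Pad the algorithm to exactly $T$ queries, and let $b_{t,i}$ be the coins of query $t$. Define
$$P_t=1+\sum_{j\le t}\ \sum_{i=k_0}^{2k_0}8\cdot2^i\,b_{j,i}.$$
Then $\mathbb E[P_T-1]\le8(1+3.5)\gamma K^2T=36\gamma K^2T$.

Suppose for contradiction that
$$\gamma T\le K2^W/144\qquad\text{and}\qquad\gamma WT<\ell/4.\tag{7.10}$$
Since $M-3K-1\ge K^32^W/2$, Markov's inequality gives $P_T\le M-3K$ with probability at least $1/2$. Independently, all top coins are zero with probability
$$(1-\gamma W)^T\ge e^{-2\gamma WT}>\sqrt\delta .$$

**Failure probability.** Fix any coins satisfying both events, and fix the algorithm's random seed. Let $E_t=\{v:\operatorname{next}(v)\le P_t\}$. If the $t$-th query misses every $v\notin E_{t-1}$, its progress is at most $P_{t-1}$. By (7.7), its answer then involves only columns in $E_t$.

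Lemma 7.4 therefore applies. With probability at least $1/2$, $U$ is good and $p(\overline x)\le P_T\le M-3K$. Averaging over the coins and the seed, some fixed good $U$ makes the algorithm fail with probability greater than $\sqrt\delta/4\ge\delta$. This is a contradiction.

Thus (7.10) is false. If $W=0$, then $\ell\le K$, and
$$T>\frac K{144\gamma}=\Omega\Big(\frac{\mathcal VK^2}{\varepsilon^2}\Big).$$
If $W\ge1$, then $K<\ell\le K2^W$ and $W=\Theta(\log(2+\ell/K))$, and
$$T\ge\frac{\ell}{144\gamma W}=\Omega\Big(\frac{\mathcal VK\ell}{\varepsilon^2W}\Big).$$
In both cases $T=\Omega(\mathcal VQ/\varepsilon^2)$. ∎

# Appendix

## A Two Classical Lower Bounds

Both bounds are known. We prove them in our model, which allows randomized algorithms and unbounded queries. In both, $x_0=0$.

**The bound $\Omega(\mathcal V\varepsilon^{-2}\log(1/\delta))$.** On the real line, let $f_\pm(x)=\frac\sigma2(x\mp R)^2$, where $\sigma=2\varepsilon/R\le L$. No point is $\varepsilon$-stationary for both functions. Let the oracle return $\sigma x\mp2\varepsilon b/\pi$, where $b\sim\operatorname{Bernoulli}(\pi)$ and $\pi=4\varepsilon^2/\mathcal V\le1/2$. It is unbiased and has variance at most $\mathcal V$. If all coins are zero, the two instances give the same answers. Hence $\delta\ge\frac12(1-\pi)^T\ge\frac12e^{-2\pi T}$.

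**The bound $\Omega(\sqrt\kappa)$.** We use a smoothed maximum, as in [11]. The previous bound gives $T\ge1$, so we may assume $M=\lfloor\sqrt{\kappa/12000}\rfloor\ge1$. Put
$$\nu=\frac1{100M^2},\qquad\omega(x)=\nu\sqrt{1+\|x\|^2},\qquad z_v(x)=\langle U_v,x\rangle+3(M-v)\omega(x).$$
Give the algorithm exact gradients of
$$f(x)=\max_{g\ge0,\ \sum_vg_v=1}\Big\{\langle g,z(x)\rangle-\frac\nu2\|g\|^2\Big\}+\frac12\|x\|^2 .$$

For good $U$, the map $z(\cdot)$ is $3$-Lipschitz. So $f$ is $1$-strongly convex, with smoothness at most $9/\nu+3M\nu+1\le1000M^2$. The least-norm solution of $U^\top x=-\mathbf 1/(4M)$ has norm at most $1/(2\sqrt M)$, and evaluating $f$ there gives $\min f\le-0.08/M$. Taking $g$ uniform gives $f(x)\ge\frac12\|x\|^2-2\|x\|/\sqrt M-\nu/2$. Hence $\|x^*\|\le4/\sqrt M$.

If $x$ misses every $v\ge t$, then $z_t-z_v\ge2\omega>\nu$ for all $v>t$. The maximizer $g$ then vanishes beyond $t$, so Lemma 7.4 applies with $E_t=\{1,\dots,t\}$.

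Suppose $T<M$. With probability at least $1/2$, $U$ is good and the output misses $M$. Putting all weight on coordinate $M$ then gives
$$f(\overline x)\ge\tfrac12\|\overline x\|^2-\omega(\overline x)/2-\nu/2\ge-\nu .$$
By strong convexity, $\|\nabla f(\overline x)\|^2\ge2(f(\overline x)-\min f)>1/(9M)$.

Finally, rescale gradients by $3\varepsilon\sqrt M$ and distances by $R\sqrt M/4$. The smoothness becomes at most $12000M^2\varepsilon/R\le L$. By averaging, the algorithm fails on some valid instance with probability at least $1/2$. Thus $T\ge M$. ∎

## B Random Stopping Makes Confidence Additive

**Proposition B.1.** *For $\delta\le1/2$, the guarantee $\Pr[\|\mathcal G(\overline x)\|\le\varepsilon]\ge1-\delta$ can be met with an expected number of queries*
$$O\Big(\sqrt\kappa+\frac{\mathcal V}{\varepsilon^2}\log^2\kappa+\Big(1+\frac{\mathcal V}{\varepsilon^2}\Big)\log\frac1\delta\Big).$$

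*Proof.* In round $i=1,2,\dots$, run $\mathtt{SGDQ}(F,x_0,R,\varepsilon/2,1/4)$. Estimate $\nabla f$ at its output to accuracy $\varepsilon/4$, with failure probability $2^{-i}\delta$. By Fact 2.2 applied to batch means, this takes $O((1+\mathcal V/\varepsilon^2)(i+\log\frac1\delta))$ samples.

Since proximal maps are nonexpansive, we obtain an estimate of $\mathcal G$ with the same accuracy. Stop if its norm is at most $3\varepsilon/4$. A bad point is accepted with total probability at most $\delta$. Each round stops with conditional probability at least $1/2$, which gives the expected cost. ∎
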